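# Semilinear Evolution Coupled with a Variational Inequality: Lower Bounds and Optimal Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many evaluations of the algebraic law are needed to compute the final state of a semilinear evolution equation coupled with a strongly pseudomonotone, Lipschitz variational inequality in a Hilbert space. Let $\kappa\ge3$ be the condition number of the frozen operator. Suppose that the free orbit of the initial state, the forcing and the frozen solution are Hölder continuous in time with exponent $\theta\in(0,1]$. With the horizon and the other constants fixed, the optimal number of evaluations for a small error $\varepsilon$ is of order $\kappa\varepsilon^{-1/\theta}$ for deterministic algorithms and $\kappa\varepsilon^{-2/(2\theta+1)}$ for randomized ones. Thus, in the worst case, the cost of the inner problem cannot be shared between time steps. If the Hölder conditions are replaced by mere bounds, no deterministic algorithm has a uniform guarantee, while the randomized complexity is of order $\kappa\varepsilon^{-2}$. The lower bounds need no linear-span restriction. They hold for linear autonomous systems of growing dimension and, when $\theta>0$ and $\varepsilon\to0$, for nonlinear systems whose dimension does not depend on $\varepsilon$.

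**Keywords.** Nonsmooth dynamical system; Variational inequality; Strong pseudomonotonicity; Oracle complexity; Lower bound; Randomized algorithm

**2020 Mathematics Subject Classification.** 65Y20, 34A60, 47J20, 65K15

## 1. Introduction

Differential variational inequalities describe a state that is driven by the solution of a variational inequality (VI), which in turn depends on the state [2, 15]. Zeng, Chen and Phat [19] recently proved global well-posedness of such a system for an arbitrary $C_0$-semigroup, a moving convex set and a strongly pseudomonotone frozen operator. In [19, Remark 4.4] they suggest placing a VI solver inside an outer iteration, and they leave its analysis open. We ask how efficient any method for their system can be.

Each of the two components is well understood on its own. For explicit differential equations with time regularity $\theta$, the optimal orders are $\theta$ without randomization and $\theta+1/2$ with it; see [5, 7, 10]. A single strongly monotone problem with condition number $\kappa$ needs about $\kappa\log(1/\varepsilon)$ evaluations; see [14, 20] and, for randomized linear solvers, [4]. For the coupled system, these results give the sum of the two costs as a lower bound. A nested method pays their product.

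Lower bounds of product type are known in neighboring settings. The closest is due to Madden, Becker and Dall'Anese [12]. They show that online gradient methods of linear-span type can be forced to trail a moving minimizer by about $\sqrt\kappa$ times its displacement per step. Other examples concern several leading eigenvectors [17] and nonconvex min-max problems [11]. These results do not cover the state of a coupled system, for two reasons.

1. *The law varies slowly.* It may even be constant in time. An algorithm can then reuse earlier evaluations, as in Krylov subspace recycling, and it can place data belonging to many times in one query.
2. *Only a time average is required.* For instance, if $\dot x=u$ and $Mu=c(t)$ with a constant matrix $M$, then one linear solve gives $x(1)$.

We prove that the product is nevertheless unavoidable. Throughout, the algebraic law is accessed by its values only, the horizon is fixed, $\varepsilon$ is small, and the data satisfy Assumptions 1 and 2 below unless stated otherwise. The contributions are the following.

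- For $\kappa\ge3$ and $\theta\in(0,1]$, the complexity is of order $\kappa\varepsilon^{-1/\theta}$ for deterministic algorithms and $\kappa\varepsilon^{-2/(2\theta+1)}$ for randomized ones, with no logarithmic gap. For $\theta=0$, the first is infinite and the second formula remains valid (Corollary 6.2).
- For gradients of strongly convex functions and $\kappa\ge9$, the same holds with $\sqrt\kappa$ in place of $\kappa$.
- For $\theta>0$, the lower bounds with the factor $\kappa$ persist as $\varepsilon\to0$ in a dimension bounded by a power of $\kappa$ (Theorem 6.4).
- If the Hölder bound is imposed on the law and on the projections onto the moving set, instead of on the frozen solution, then $\varepsilon$ must be replaced by $\varepsilon/\kappa$. For Lipschitz data and $\kappa\ge4$, the optimal costs become $\kappa^2/\varepsilon$ and $\kappa^{5/3}\varepsilon^{-2/3}$ (Theorem 7.1).

The algorithms combine known devices. The main new tool is Proposition 5.2, which shows that $n$ linear systems with one common matrix can require order $n\kappa$ matrix-vector products.

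Section 2 collects the tools, and Section 3 specifies the model. Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bounds, first for matrices and then for coupled systems. Section 7 treats a moving constraint, and Section 8 concludes.

## 2. Preliminaries

Let $H$ be a separable real Hilbert space. We write $\operatorname{proj}_K$ and $N_K$ for the projection onto, and the normal cone to, a nonempty closed convex set $K$.

### 2.1. Variational Inequalities

An operator $F:H\to H$ is *strongly pseudomonotone* on $K$ with modulus $\gamma>0$ if
$$\langle F(y),z-y\rangle\ge0\ \Longrightarrow\ \langle F(z),z-y\rangle\ge\gamma\|z-y\|^2\qquad(y,z\in K).$$
If $F$ is also Lipschitz, there is exactly one $y^*\in K$ with $-F(y^*)\in N_K(y^*)$ [8, Theorem 2.1]. The next lemma records standard properties of the extragradient method [9] and of FISTA [1].

**Lemma 2.1 (halving the error).** *Let $F$ be strongly pseudomonotone on $K$ with modulus $1$ and $\kappa$-Lipschitz on $H$, where $\kappa\ge1$. There is a map $\mathcal H$, computable with $O(\kappa)$ evaluations of $F$ and $\operatorname{proj}_K$, such that*
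$$\|\mathcal H(y)-y^*\|\le\tfrac12\|y-y^*\|\qquad(y\in H).$$
*If $F$ is the gradient of a $1$-strongly convex function, $O(\sqrt\kappa)$ evaluations suffice.*

*Proof.* Put $\lambda=1/(2\kappa)$, $\bar y=\operatorname{proj}_K(y-\lambda F(y))$ and $y^+=\operatorname{proj}_K(y-\lambda F(\bar y))$. The projection inequality for $y^+$ gives
$$\begin{aligned}\|y^+-y^*\|^2\le{}&\|y-y^*\|^2-\|y-\bar y\|^2-\|\bar y-y^+\|^2\\&+2\langle y-\lambda F(\bar y)-\bar y,y^+-\bar y\rangle-2\lambda\langle F(\bar y),\bar y-y^*\rangle .\end{aligned}$$
By the projection inequality for $\bar y$, the fourth term is at most $\|y-\bar y\|\,\|y^+-\bar y\|$. Strong pseudomonotonicity applies to the last term. Hence
$$\|y^+-y^*\|^2\le\|y-y^*\|^2-\tfrac34\|y-\bar y\|^2-\tfrac1\kappa\|\bar y-y^*\|^2\le\Big(1-\frac3{8\kappa}\Big)\|y-y^*\|^2.\tag{2.1}$$
Thus $\lceil4\kappa\rceil$ steps suffice.

If $F=\nabla\varphi$, the FISTA iterates $y_j\in K$ started at $y$ satisfy $\varphi(y_j)-\varphi(y^*)\le2\kappa\|y-y^*\|^2/(j+1)^2$. This is [1, Theorem 4.4], whose proof is valid in Hilbert spaces. The left side is at least $\frac12\|y_j-y^*\|^2$, so $j=\lceil4\sqrt\kappa\rceil$ suffices. ∎

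### 2.2. Matrix Queries

Complex spaces are regarded as real Hilbert spaces by taking the real part of the inner product. We write $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix of operator norm at most one.

A *query* to $U\in\mathbb C^{D\times D}$ asks for $Uv$ or for $U^*v$. If $U$ is unitary, the information obtained can be recorded as pairs $(a_j,b_j)$, $j\le k$, where both families are orthonormal and $Ua_j=b_j$. A query $Uv$ with $v\in\operatorname{span}\{a_j\}$ is answered by linearity. Otherwise, the normalized component of $v$ orthogonal to this span becomes $a_{k+1}$, and we call $b_{k+1}$ the *answer* and the pair a *forward pair*. Queries to $U^*$ create *backward pairs* in the same way, with $a_{k+1}$ as the answer. Put
$$\mathbf a=(a_1,\dots,a_k),\qquad\mathbf b=(b_1,\dots,b_k),\qquad\widehat U=\mathbf b\mathbf a^* .$$

The following use of invariance is standard in query lower bounds; compare [3, 17].

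**Lemma 2.2 (adaptive queries to Haar matrices).** *Let $U_1,\dots,U_r$ be independent Haar distributed unitary matrices. Suppose that a randomized procedure queries them adaptively and stops almost surely. Condition on its random seed and on the pairs recorded, either after a given step or at the end. Then the $U_p$ are independent, and $U_p-\widehat U_p$ is a uniformly distributed isometry between the orthogonal complements of its two recorded families. In particular, an answer preceded by $k$ pairs of the same matrix is conditionally uniform on the unit sphere of a complex subspace of dimension $D-k$.*

*Proof.* Let $U'$ be a uniformly distributed unitary map between two spaces, and fix a unit vector $a$. By invariance of Haar measure, $U'a$ is uniform on the sphere. Given $U'a$, the restriction $a^\perp\to(U'a)^\perp$ is again uniform. The same holds for $U'^*$. Each query is determined by the past and concerns one matrix, so the assertion follows by induction. For the final record, split according to the stopping step. ∎

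## 3. System Modeling and Evaluation Complexity

The system of [19] contains a coercive operator $P$, a horizon $T$ and a modulus $\gamma$. We take $P=I$ and $T=\gamma=1$. This is achieved by using $Pu$ as the unknown, rescaling time and dividing the frozen operator by $\gamma$. Its Lipschitz constant $L_F$ then becomes $\kappa=L_F/\gamma$.

**Problem 1.** Approximate $x(1)$, where $x,u\in C([0,1];H)$ satisfy
$$x(t)=e^{At}x_0+\int_0^te^{A(t-s)}f(s,x(s),u(s))\,ds,\qquad u(t)\in h(t,x(t),u(t))-N_{K(t)}(u(t)).$$

Put $F_{t,x}(u)=u-h(t,x,u)$. Fix $\Lambda\ge1$ and $\theta\in[0,1]$, with the convention $t^0=1$.

**Assumption 1 (standing assumption).**

**(i)** $A$ generates a $C_0$-semigroup. For $t\in[0,1]$ we have $\|e^{At}\|\le\Lambda$, $\|x_0\|\le\Lambda$ and $\|e^{At}x_0-x_0\|\le\Lambda t^\theta$.

**(ii)** The sets $K(t)$ are nonempty, closed and convex. The maps $\operatorname{proj}_{K(t)}(z)$ and $h(t,x,u)$ are continuous in $t$, uniformly on bounded sets.

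**(iii)** $F_{t,x}$ is strongly pseudomonotone on $K(t)$ with modulus $1$ and $\kappa$-Lipschitz on $H$. The map $h$ is $\Lambda$-Lipschitz in $x$.

**(iv)** $f$ is measurable in $t$ and $\Lambda$-Lipschitz in each of $x$ and $u$. Moreover, $\|f(0,0,0)\|\le\Lambda$ and
$$\|f(t,x,u)-f(s,x,u)\|\le\Lambda(1+\|x\|+\|u\|)|t-s|^\theta .$$

By [19, Propositions 3.2 and 3.3, Theorem 4.3], the frozen VI has a unique solution $u_x(t)$, this solution is $\Lambda$-Lipschitz in $x$, and the system has a unique solution pair.

**Assumption 2 (time regularity of the frozen solution).** We have $\|u_0(0)\|\le\Lambda$ and
$$\|u_x(t)-u_x(s)\|\le\Lambda(1+\|x\|)|t-s|^\theta .$$

Let $\mathcal P$ be the class of systems satisfying both assumptions. Let $\mathcal P_\nabla$ be the subclass in which every $F_{t,x}$ is the gradient of a $1$-strongly convex function.

**Remark 3.1 (discussion of the assumptions).** For a fixed set $K$, the Hölder bound in Assumption 2 follows from the same bound on $h$, by [19, Lemma 2.5]. Moving sets are discussed in Section 7. For $\theta=0$ no modulus of continuity is prescribed. In that case, every system covered by [19, Theorem 4.3] with bounded $f(\cdot,0,0)$ belongs to $\mathcal P$ for some $\kappa$ and $\Lambda$.

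**Definition 3.2 (evaluation complexity).** An algorithm knows $H,A,x_0,f,K$ and the constants of the class. It learns about $h$ only by evaluating it at points $(t,x,u)$. These points, the decision to stop and the output $\tilde x$ are arbitrary measurable functions of the earlier answers and, for a randomized algorithm, of a random seed.

The *cost* on a class is the supremum of the expected number of evaluations. The *error* is the supremum of $(\mathbb E\|\tilde x-x(1)\|^2)^{1/2}$. We denote by $\operatorname{comp}^{\rm det}(\varepsilon)$ and $\operatorname{comp}^{\rm ran}(\varepsilon)$ the infimum of the costs of deterministic and of randomized algorithms with error at most $\varepsilon$.

To treat both cases together, we put
$$\rho=\theta\ \text{ for deterministic algorithms},\qquad\rho=\theta+\tfrac12\ \text{ for randomized algorithms}.$$

## 4. Upper Bounds via Warm-Started Time Stepping

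In this section $C$ denotes constants that depend only on $\Lambda$. Put $\tilde f(t,x)=f(t,x,u_x(t))$ and $g(t)=\tilde f(t,x(t))$.

**Lemma 4.1 (regularity of the solution).** *For a system in $\mathcal P$, the increments of $x$, $u$ and $g$ between $s$ and $t$ are at most $C|t-s|^\theta$.*

*Proof.* The map $\tilde f$ is $C$-Lipschitz in $x$, and $\|\tilde f(t,0)\|\le C$. Gronwall's inequality therefore bounds $x$, $u$ and $g$ by $C$. For $\delta>0$,
$$x(t+\delta)-x(t)=e^{At}(x(\delta)-x_0)+\int_0^te^{A(t-s)}\big(g(s+\delta)-g(s)\big)\,ds .$$
Here $\|x(\delta)-x_0\|\le C\delta^\theta$ and $\|g(s+\delta)-g(s)\|\le C\delta^\theta+C\|x(s+\delta)-x(s)\|$. Gronwall's inequality gives the assertion for $x$. The assertions for $u$ and $g$ follow from the assumptions. ∎

Let $\mathcal H_{t,x}$ be the map of Lemma 2.1 for $K(t)$ and $F_{t,x}$. The algorithm below is the exponential Euler method with one halving per step. Its randomized version adds a random quadrature node, as in [6, 10]. It removes the bias of the inner solver by the random truncation of [13, 16].

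**Algorithm 1.** Let $\tau=1/N$, $t_k=k\tau$, $\xi_0=x_0$, and let $y_0$ be obtained by applying $\mathcal H_{0,x_0}$ to the origin $N$ times. For $k=0,\dots,N-1$:

1. Put $f_k=f(t_k,\xi_k,y_k)$ and $\xi_k(s)=e^{As}\xi_k+\int_0^se^{Ar}f_k\,dr$.
2. In the deterministic version, put $\xi_{k+1}=\xi_k(\tau)$. In the randomized version, draw independently $s$ uniform in $[0,\tau]$ and an integer $\ell$ with $\mathbb P(\ell>j)=(2/3)^j$. Put $z_0=y_k$, $z_{j+1}=\mathcal H_{t_k+s,\xi_k(s)}(z_j)$, $\phi_j=f(t_k+s,\xi_k(s),z_j)$, and
$$\hat g_k=\phi_0+\sum_{0\le j<\ell}(3/2)^j(\phi_{j+1}-\phi_j),\qquad\xi_{k+1}=\xi_k(\tau)+\tau e^{A(\tau-s)}(\hat g_k-f_k).$$
3. Put $y_{k+1}=\mathcal H_{t_{k+1},\xi_{k+1}}(y_k)$.

The output is $\xi_N$.

**Theorem 4.2 (upper bounds).** *Algorithm 1 has error at most $CN^{-\rho}$ on $\mathcal P$. Its cost is $O(\kappa N)$ on $\mathcal P$ and $O(\sqrt\kappa N)$ on $\mathcal P_\nabla$. The expected number of projections obeys the same bounds, and the expected number of evaluations of $f$ and of the linear flow is $O(N)$.*

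*Proof.* Since $\mathbb E\ell=3$, at most $5N$ halvings are used on average. This gives the operation counts. Put
$$e_k=\|\xi_k-x(t_k)\|,\quad d_k=\|y_k-u(t_k)\|,\quad\delta_k=\tau^\theta+e_k+d_k,\quad E_k=\max_{j\le k}(\mathbb Ee_j^2)^{1/2}.$$
Lemmas 2.1 and 4.1 give $d_0\le C\tau^\theta$ and $d_{k+1}\le\frac12d_k+C(\tau^\theta+e_{k+1})$. Hence
$$(\mathbb E\delta_k^2)^{1/2}\le C(\tau^\theta+E_k).\tag{4.1}$$
For $0\le s\le\tau$ we also have
$$\|f_k-g(t_k+s)\|\le C\delta_k,\qquad\|\xi_k(s)-x(t_k+s)\|\le C(e_k+\tau\delta_k).\tag{4.2}$$

**Claim 1.** *The deterministic version satisfies $E_N\le C\tau^\theta$.*

Indeed,
$$\xi_k-x(t_k)=\sum_{j<k}\int_{t_j}^{t_{j+1}}e^{A(t_k-t)}(f_j-g(t))\,dt.$$
By (4.1) and (4.2), $E_k\le C\tau^\theta+C\tau\sum_{j<k}E_j$. The discrete Gronwall inequality proves the claim.

**Claim 2.** *The randomized version satisfies $E_N\le C\tau^{\theta+1/2}$.*

The point $z_0$ lies within $C\delta_k$ of $u_{\xi_k(s)}(t_k+s)$. Therefore
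$$\|\phi_j-\tilde f(t_k+s,\xi_k(s))\|\le C2^{-j}\delta_k .$$
It follows that $\|\hat g_k-f_k\|\le C\delta_k$ and that the mean of $\hat g_k$ over $\ell$ is $\tilde f(t_k+s,\xi_k(s))$. Averaging also over $s$, we obtain
$$\xi_{k+1}=e^{A\tau}\xi_k+\int_0^\tau e^{A(\tau-s)}\tilde f(t_k+s,\xi_k(s))\,ds+\mu_k,$$
where the $\mu_k$ are martingale differences with $\|\mu_k\|\le C\tau\delta_k$. By (4.2),
$$\xi_k-x(t_k)=\sum_{j<k}e^{A(t_k-t_{j+1})}(\beta_j+\mu_j),\qquad\|\beta_j\|\le C\tau(e_j+\tau\delta_j).$$
The martingale terms are orthogonal in mean square. Together with (4.1), this yields
$$\mathbb Ee_k^2\le C\tau\sum_{j<k}\mathbb Ee_j^2+C\tau^2\sum_{j<k}\mathbb E\delta_j^2\le C\tau^{2\theta+1}+C\tau\sum_{j<k}E_j^2 .$$
The discrete Gronwall inequality completes the proof. ∎

## 5. Lower Bounds for Many Right-Hand Sides

Fix integers $m,n\ge1$ and put
$$q=\frac m{m+1},\qquad\sigma=\sqrt{1-q^2},\qquad k_*=n(m+1),\qquad D=k_*+128(m+1)^4k_*^2 .$$
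Then $1\le(m+1)\sigma^2\le2$, and in particular $\sigma^2k_*\ge n$. Let $V:\mathbb C^n\to\mathbb C^D$ be the inclusion of the first $n$ coordinates, and let $Q=I-VV^*$. For a contraction $U$, define the $D\times n$ matrix $W=W(U)$ by
$$W=U(V+qQW),\qquad\text{that is,}\qquad W=(I-qUQ)^{-1}UV.\tag{5.1}$$
Since $\|W\|_F^2\le n+q^2\|W\|_F^2$, we have
$$\sigma^2\|W(U)\|_F^2\le n.\tag{5.2}$$

We shall see that $\|W\|_F^2$ is of order $nm$ for a random unitary $U$, while each query uncovers only a bounded amount of it. The next lemma measures the uncovered part. Its proof uses the identity for the operator Poisson kernel, familiar from the theory of contractions [18].

**Lemma 5.1 (trace bound).** *Given $k$ recorded pairs, put $G=\mathbf a^*Q\mathbf b$ and $R=(I-qG)^{-1}$. Then*
$$W(\widehat U)=\mathbf bR\,\mathbf a^*V,\qquad\|W(\widehat U)\|_F^2\le2\operatorname{Re}\operatorname{tr}R-k .$$

*Proof.* The first formula follows by substitution in (5.1). Next,
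$$\mathbf a^*VV^*\mathbf a=I-\mathbf a^*Q\mathbf a\le I-GG^*\le I-q^2GG^* .$$
Multiply by $R$ on the left and by $R^*$ on the right, use $R(I-q^2GG^*)R^*=R+R^*-I$, and take traces. ∎

From now on we list the backward pairs first, in reverse order of creation, and then the forward pairs, in order of creation. This ordering has the following property.

**(T)** *If $i\le j$, then one of the vectors $a_i,b_j$ in $G_{ij}=a_i^*Qb_j$ is an answer that was given after the other vector had been fixed.*

If both pairs are forward, this vector is $b_j$. If both are backward, it is $a_i$. In the remaining case both vectors are answers, and we take the later one.

**Proposition 5.2 (cost of many right-hand sides).** *Let $r\ge1$. Consider a procedure that queries contractions $U_1,\dots,U_r$ and makes at most $nr(m+1)/16$ queries in expectation on every tuple.*

**(i)** *If the procedure is deterministic, there are two tuples $(U_p^+)$ and $(U_p^-)$ that give it the same replies and satisfy*
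$$\operatorname{Re}\sum_{p}\operatorname{tr}V^*\big(W(U_p^+)-W(U_p^-)\big)\ge\tfrac34nr .$$

**(ii)** *If the procedure is randomized and the $U_p$ are independent Haar unitary matrices, then its output $Z$ satisfies*
$$\sigma^2\,\mathbb E\Big\|\sum_pW(U_p)-Z\Big\|_F^2\ge\tfrac14nr .$$

*Proof.* Let $k_p$ be the number of pairs recorded for $U_p$. The query budget gives
$$2\sigma^2\,\mathbb E\sum_pk_p\le\tfrac14nr.\tag{5.3}$$

**(i)** We use a resisting oracle in the sense of [14]. For each matrix, choose every answer to be a unit vector orthogonal to the range of $V$ and to all vectors recorded so far, including the current query. Once a matrix has $k_*$ pairs, fix it as $\widehat U$ for all later queries. The replies are always consistent with the contractions $\widehat U_p$, so the procedure stops within its budget.

By (5.3), it suffices to obtain a difference of at least $n-2\sigma^2k_p$ from each matrix. If $k_p=k_*$, take $U_p^+=U_p^-=\widehat U_p$. Assume now that $k=k_p<k_*$, and drop the index $p$.

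By (T), $G$ is strictly lower triangular. Hence $R$ is lower triangular and $\operatorname{tr}R=k$. Put $\widehat W=W(\widehat U)$ and $\widehat W'=W(\widehat U^*)$. Lemma 5.1, applied also with $\mathbf a$ and $\mathbf b$ exchanged, gives
$$\|\widehat W\|_F^2\le k,\qquad\|\widehat W'\|_F^2\le k .$$
The backward rows of $\mathbf a^*V$ and the forward columns of $V^*\mathbf b$ vanish. Since $R$ is lower triangular, it follows that $V^*\widehat W=0$, and then $V^*\widehat W'=(V^*\widehat W)^*=0$. Put
$$X=V+q\widehat W,\quad X'=V+q\widehat W',\quad Y=(I-\mathbf a\mathbf a^*)X,\quad Y'=(I-\mathbf b\mathbf b^*)X'.$$
By (5.1), $\widehat W=\widehat UX$ and $\widehat W'=\widehat U^*X'$. Therefore
$$Y^*Y=I-\sigma^2\widehat W^*\widehat W,\qquad Y'^*Y'=I-\sigma^2\widehat W'^*\widehat W'.\tag{5.4}$$

In particular, $Y$ and $Y'$ are contractions. Their ranges are orthogonal to the $a_j$ and to the $b_j$, respectively. Thus $U_\zeta=\widehat U+\zeta Y'Y^*$ is a contraction consistent with all replies whenever $|\zeta|\le1$.

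The function $\varphi(\zeta)=\operatorname{tr}V^*W(U_\zeta)$ is holomorphic near the closed unit disc. Differentiate (5.1) and use $V^*(I-q\widehat UQ)^{-1}=X'^*$. By (5.4),
$$\varphi'(0)=\operatorname{tr}(X'^*Y'Y^*X)=\operatorname{tr}(Y'^*Y'\,Y^*Y)\ge n-2\sigma^2k .$$
Finally, $\varphi'(0)=\frac1\pi\int_0^{2\pi}(\operatorname{Re}\varphi(e^{it})-c)e^{-it}dt$ for every real $c$. Taking for $c$ the midpoint of the range shows that the oscillation of $\operatorname{Re}\varphi$ on the circle is at least $\varphi'(0)$. Its maximum and minimum points give $U^+$ and $U^-$.

**(ii)** Condition on the final record. By Lemma 2.2, the matrices are independent, and the law of $U_p-\widehat U_p$ is invariant under multiplication by $e^{it}$. The mean value property of $\zeta\mapsto W(\widehat U_p+\zeta(U_p-\widehat U_p))$ shows that $W(U_p)$ has conditional mean $W(\widehat U_p)$. Consequently,
$$\mathbb E\Big\|\sum_pW(U_p)-Z\Big\|_F^2\ge\sum_p\Big(\mathbb E\|W(U_p)\|_F^2-\mathbb E\|W(\widehat U_p)\|_F^2\Big).\tag{5.5}$$

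**Claim 1.** *For a Haar unitary $U$, we have $\sigma^2\mathbb E\|W(U)\|_F^2\ge\frac34n$.*

Write $W=\sum_{j\ge0}q^jW_j$ with $W_j=(UQ)^jUV$. Invariance under $U\mapsto e^{it}U$ makes these terms orthogonal in mean square. Moreover,
$$\|W_0\|_F^2=n,\qquad\|W_{j+1}\|_F^2=\|W_j\|_F^2-\|V^*W_j\|_F^2 .$$
The contractions $W_0,\dots,W_{m-1}$ can be computed with at most $k_*$ forward queries, and their ranges lie in the span of the resulting answers $b_i$. By Lemma 2.2,
$$\mathbb E\|V^*W_j\|_F^2\le\mathbb E\sum_i\|V^*b_i\|^2\le\frac{nk_*}{D-k_*}\qquad(j<m).$$
Thus $\mathbb E\|W_j\|_F^2\ge0.99n$ for $j\le m$. The claim follows because $\sigma^2\sum_{j\le m}q^{2j}=1-q^{2m+2}\ge1-e^{-2}$.

**Claim 2.** *For each $p$, we have $\sigma^2\mathbb E\|W(\widehat U_p)\|_F^2\le2\sigma^2\mathbb Ek_p+\frac14n$.*

Write $G=G_0+G_1$, where $G_0$ is the strictly lower triangular part. Each of the first $k_*$ answers is preceded by at most $2k_*$ recorded vectors. By Lemma 2.2, its inner product with $Q$ applied to any one of them has conditional mean square at most $1/(D-k_*)$. By (T),
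$$\mathbb E\big[\mathbf 1_{\{k_p\le k_*\}}\|G_1\|_F^2\big]\le\frac{2k_*^2}{D-k_*}.$$
Markov's inequality shows that the event $\{k_p\le k_*,\ \|G_1\|_F>(1-q)^2/4\}$ has probability at most $1/4$. On this event we use (5.2). If $k_p>k_*$, then (5.2) gives $\|W(\widehat U_p)\|_F^2\le k_p$.

In the remaining case, $R_0=(I-qG_0)^{-1}$ has trace $k_p$ and norm at most $2/(1-q)$. Hence $\|R-R_0\|\le\|R\|\,\|G_1\|\,\|R_0\|\le\frac12$, and Lemma 5.1 gives $\|W(\widehat U_p)\|_F^2\le2k_p$. This proves the claim.

Inserting both claims and (5.3) into (5.5) completes the proof. ∎

We now express $W(U)$ through a strongly monotone linear system. On $\mathcal E=\mathbb C^n\times\mathbb C^D\times\mathbb C^n$, define
$$T_U(v,w,z)=\big(qv,\ U(\sigma Vv+Qw),\ qz+\sigma V^*w\big),\qquad M_U=(m+1)I-mT_U .$$
Put $Jc=(c,0,0)$ for $c\in\mathbb C^n$.

**Lemma 5.3 (the hard matrices).** *For every contraction $U$, the matrix $T_U$ is a contraction. The matrix $M_U$ is strongly monotone with modulus $1$, has norm at most $2m+1$, and satisfies*
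$$M_U^{-1}Jc=\frac1{1+q}\big(c,\ q\sigma Wc,\ q^2V^*Wc\big),\qquad(M_U^*M_U)^{-1}J=\frac1{1+q}M_U^{-1}J.\tag{5.6}$$
*A product with $M_U$ or with $M_U^*$ can be computed with one query to $U$.*

*Proof.* The squared norms of the three components of $T_U(v,w,z)$ are at most $q^2\|v\|^2$, $\sigma^2\|v\|^2+\|Qw\|^2$ and $\|z\|^2+\|V^*w\|^2$. This proves the first assertions.

The equation $M_Uy=Jc$ reads $y=qT_Uy+(1-q)Jc$. Its components give successively $v=c/(1+q)$, $w=q\sigma Wv$ and $z=(q/\sigma)V^*w$. Since $T_U^*J=qJ$, we have $M_U^*J=(1+q)J$, which gives the second formula. The last assertion is clear from the definition of $T_U$. ∎

## 6. Optimality Analysis

The next construction applies $n$ right-hand sides at $n$ different frequencies. Put
$$\Omega=\operatorname{diag}(4\pi,8\pi,\dots,4\pi n),\qquad\mathbf e=n^{-1/2}(1,\dots,1)^\top,\qquad c(t)=e^{i\Omega t}\mathbf e .$$
Then $\|c(t)\|=1$ and
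$$\|c(t)-c(s)\|\le4\pi(n|t-s|)^\theta,\qquad\int_0^1cc^*\,dt=\frac In,\qquad\int_0^1\sin^2(\pi t)\,cc^*\,dt=\frac I{2n}.\tag{6.1}$$
We shall also use $q/(1+q)\ge\frac13$ and $q^2/(1+q)\ge\frac16$.

**Theorem 6.1 (lower bounds for linear autonomous systems).** *Let $\theta\in[0,1]$ and $n\ge1$. If $\kappa\ge3$, every algorithm of cost at most $\kappa n/96$ on $\mathcal P$ has error greater than $10^{-3}n^{-\rho}$. If $\kappa\ge9$, the same holds on $\mathcal P_\nabla$ for cost at most $\sqrt\kappa\,n/96$. Both statements hold already for finite-dimensional linear autonomous systems with $K=H$ and a skew-symmetric $A$, where $H$ and $A$ depend on $n$ and $\kappa$.*

*Proof.* Take $m=\lfloor(\kappa-1)/2\rfloor$, so that $2m+1\le\kappa\le3(m+1)$. Let $\mathcal X=\mathbb C^n\times\mathbb C^{D\times n}\times\mathbb C^n$, with the Frobenius norm on the middle factor. For $(x^1,x^2,x^3)\in\mathcal X$ and $(v,w,z)\in\mathcal E$, consider
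$$\dot x^1=i\Omega x^1,\qquad\dot x^2=ix^2\Omega+w\mathbf e^*,\qquad\dot x^3=i\Omega x^3+z,\qquad M_U(v,w,z)=Jx^1.\tag{6.2}$$
The initial state is $(\alpha\mathbf e,0,0)$, where $\alpha=n^{-\theta}/(4\pi)$.

To write this as Problem 1, take $K=H=\mathcal X\times\mathcal E$. Let $A$ consist of the terms containing $\Omega$, and let $f$ consist of the terms $w\mathbf e^*$ and $z$. Put
$$F_{t,x}(u)=(u_{\mathcal X},\ M_Uu_{\mathcal E}-Jx^1).$$
By Lemma 5.3 and (6.1), Assumptions 1 and 2 hold with $\Lambda=1$. Only $h$ depends on $U$, and one query to $U$ suffices to evaluate it.

We have $x^1(t)=\alpha c(t)$ and $e^{i\Omega}=I$. By (5.6) and (6.1),
$$x^2(1)=\int_0^1wc^*\,dt=\frac{\alpha q\sigma}{(1+q)n}W(U),\qquad\mathbf e^*x^3(1)=\int_0^1c^*z\,dt=\frac{\alpha q^2}{(1+q)n}\operatorname{tr}V^*W(U).\tag{6.3}$$
Apply Proposition 5.2 with $r=1$. A deterministic algorithm cannot distinguish two systems whose final states are at least $\alpha/8$ apart, so its error is at least $\alpha/16$. A randomized algorithm has error at least $\alpha/(6\sqrt n)$ in the component $x^2(1)$.

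For $\mathcal P_\nabla$, take $m=\lfloor(\sqrt\kappa-1)/2\rfloor$ and replace $M_U$ by $M_U^*M_U$, whose spectrum lies in $[1,\kappa]$. An evaluation now takes two queries, and $2\sqrt\kappa\,n/96\le n(m+1)/16$. By (5.6), the two error bounds decrease by a factor of at most $2$. In all cases the error is at least $n^{-\rho}/(128\pi)>10^{-3}n^{-\rho}$. ∎

We can now state the main result.

**Corollary 6.2 (optimal evaluation complexity).** *Let $\kappa\ge3$ and $0<\varepsilon\le10^{-3}$. On $\mathcal P$,*
$$\operatorname{comp}^{\rm det}(\varepsilon)\asymp\kappa\,\varepsilon^{-1/\theta}\quad(0<\theta\le1),\qquad\operatorname{comp}^{\rm ran}(\varepsilon)\asymp\kappa\,\varepsilon^{-2/(2\theta+1)}\quad(0\le\theta\le1),$$
*with constants depending only on $\Lambda$ and $\theta$. For $\theta=0$, $\operatorname{comp}^{\rm det}(\varepsilon)=\infty$. If $\kappa\ge9$, the same statements hold on $\mathcal P_\nabla$ with $\sqrt\kappa$ in place of $\kappa$.*

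*Proof.* If $\rho>0$, use Theorem 4.2 with $N=\lceil(C/\varepsilon)^{1/\rho}\rceil$ and Theorem 6.1 with $n=\lfloor(10^{-3}/\varepsilon)^{1/\rho}\rfloor$. If $\rho=0$, Theorem 6.1 applies with every $n$. ∎

**Remark 6.3 (two further consequences).**

**(i)** Randomization does not help if the task is to approximate $u$ in $L^2(0,1;H)$. In (6.2), an approximation of $u$ with error $\eta$ gives one of $x^2(1)$ with error at most $\eta/\sqrt n$, by (6.3) and Bessel's inequality. Hence $\eta\ge\alpha/6$ within the budget of Theorem 6.1. Conversely, by (4.1), the deterministic values $y_k$ approximate $u$ uniformly within $CN^{-\theta}$. For $\theta>0$, both complexities of this task are therefore of order $\kappa\varepsilon^{-1/\theta}$.

**(ii)** Dividing the frozen operator of (6.2) by $m+1$ leaves the solution unchanged and makes $h$ a $q$-Lipschitz function of $u$. In this form, the hard systems satisfy even the smallness hypothesis [19, Assumption 5].

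A constant matrix of fixed size can be learned once and reused. The next result shows that this does not remove the factor $\kappa$ for the general class.

**Theorem 6.4 (lower bounds in a fixed dimension).** *Let $\theta\in(0,1]$ and $\kappa\ge3$. There are a dimension $d$, bounded by a power of $\kappa$ with exponent depending on $\theta$, and a number $\varepsilon_0(\kappa,\theta)>0$ with the following property. For $\varepsilon\le\varepsilon_0$, every algorithm with error at most $\varepsilon$ on the systems in $\mathcal P$ with $H=\mathbb R^d$ has cost at least $c_\theta\,\kappa\,\varepsilon^{-1/\rho}$, where $c_\theta>0$ depends only on $\theta$. It suffices to consider systems with $A=0$, a fixed set $K$, a law that is strongly monotone on $K$, and*
$$\|h(t,x,u)-h(t',x,u)\|\le|t-t'|^\theta\qquad(x,u\in H).$$

*Proof.* Take $m=\lfloor(\kappa-1)/2\rfloor$ and $n=\lceil m^{1/\theta}\rceil$. Let $H=(\mathbb C^{D\times n}\times\mathbb C)\times\mathcal E$, whose dimension has the stated bound. For an integer $r\ge1$, put $\alpha=(3nr)^{-\theta}/20$ and $K=\{u:\|u_{\mathcal E}\|\le\alpha\}$. Let $\Pi$ be the projection of $\mathcal E$ onto its ball of radius $\alpha$. We use it to truncate the law, as in [19, Remark 3.1].

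Write $s=3rt$. Let $\chi(s)=\min\{1,\operatorname{dist}(s,3\mathbb Z)\}$. Let $\psi(s)=\sin^2\pi s$ where $\chi(s)=1$, and $\psi(s)=0$ elsewhere. Given contractions $U_1,\dots,U_r$, define for $3p-3\le s\le3p$
$$h(t,x,u)=\big(0,\ \alpha\psi(s)Jc(s)-m\chi(s)(I-T_{U_p})\Pi u_{\mathcal E}\big),$$
$$f(t,x,u)=\big((wc(s)^*,\,c(s)^*z),\ 0\big),\qquad\text{where }(v,w,z)=\Pi u_{\mathcal E}.$$
Take $A=0$ and $x_0=0$.

**Claim 1.** *These systems belong to $\mathcal P$ and have the stated properties.*

The frozen operator is strongly monotone on $K$ with modulus $1$ and $(2m+1)$-Lipschitz on $H$. The map $f$ is $1$-Lipschitz in $u$.

As a function of $s$, the first term of $h$ is bounded by $\alpha$ and is $5\pi n\alpha$-Lipschitz. The second is bounded by $2m\alpha$ and is $2m\alpha$-Lipschitz, also across the points where $p$ changes, because $\chi$ vanishes there. Since $m\le n^\theta$, the increment of $h$ is at most
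$$(5\pi+4)\,\alpha\,(n|s-s'|)^\theta\le|t-t'|^\theta .$$
The same bound holds for $f$ by (6.1), and for the frozen solution by Remark 3.1. The frozen solution vanishes at $t=0$.

**Claim 2.** *An algorithm of cost at most $nr(m+1)/16$ has error greater than $10^{-4}(nr)^{-\rho}$.*

The point $u(t)=(0,\alpha\psi(s)M_{U_p}^{-1}Jc(s))$ belongs to $K$ and is a zero of the frozen operator. It is therefore the algebraic solution. By (5.6) and (6.1), the first component of $x(1)$ equals
$$\frac\alpha{6nr(1+q)}\sum_{p=1}^r\big(q\sigma W(U_p),\ q^2\operatorname{tr}V^*W(U_p)\big).$$
Each evaluation of $h$ takes one query to one matrix. Proposition 5.2 gives a deterministic error of at least $\alpha/96$ and a randomized error of at least $\alpha/(36\sqrt{nr})$. This proves the claim.

Finally, put $\varepsilon_0=10^{-4}n^{-3/2}$ and $r=\lfloor n^{-1}(10^{-4}/\varepsilon)^{1/\rho}\rfloor\ge1$. Then the error in Claim 2 exceeds $\varepsilon$, while $nr\ge\frac12(10^{-4}/\varepsilon)^{1/\rho}$ and $m+1\ge\kappa/3$. ∎

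## 7. A Moving-Constraint Example

In [19], the motion of $K(t)$ is measured through its projections. The corresponding quantitative hypothesis is the following.

**Assumption 3 (time regularity of the data).** We have $\operatorname{dist}(0,K(0))\le\Lambda$ and $\|h(0,0,0)\|\le\Lambda$. For all $x,u,z\in H$,
$$\|\operatorname{proj}_{K(t)}z-\operatorname{proj}_{K(s)}z\|\le\Lambda|t-s|^\theta,\qquad\|h(t,x,u)-h(s,x,u)\|\le\Lambda|t-s|^\theta .$$

A translated subspace already shows that such motion costs an additional power of $\kappa$.

**Theorem 7.1 (complexity with a moving set).** *Let $\kappa\ge4$, $0<\varepsilon\le10^{-3}$ and $\rho>0$. On the class defined by Assumptions 1 and 3, the complexity is of order $\kappa(\kappa/\varepsilon)^{1/\rho}$, with constants depending only on $\Lambda$ and $\theta$.*

*Proof.* For the upper bound, start one extragradient step for $K(t)$ and $F_{t,x}$ at $y=u_x(s)$. Since $y=\operatorname{proj}_{K(s)}(y-\lambda F_{s,x}(y))$, we have
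$$\|\bar y-y\|\le\tfrac32\Lambda|t-s|^\theta,\qquad\|y^+-\bar y\|\le\tfrac12\|\bar y-y\|.$$
By (2.1), $\|y^+-u_x(t)\|\le(1-\frac3{16\kappa})\|y-u_x(t)\|$. The triangle inequality now gives
$$\|u_x(t)-u_x(s)\|\le12\kappa\Lambda|t-s|^\theta .$$
For $z=\operatorname{proj}_{K(0)}0$, strong pseudomonotonicity gives $\|u_0(0)-z\|\le\|F_{0,0}(z)\|$. Hence $\|u_0(0)\|\le3\kappa\Lambda$. The system for $(x/\kappa,u/\kappa)$ therefore belongs to $\mathcal P$ with constant $12\Lambda$. Apply Theorem 4.2 to it with accuracy $\varepsilon/\kappa$.

For the lower bound, take $m=\lfloor(\kappa-1)/3\rfloor\ge\kappa/7$ and $\alpha=n^{-\theta}/(4\pi)$. Keep the differential equations of (6.2), but start at $x_0=0$. On $H=\mathcal X\times\mathcal E\times\mathbb C^n$, write $u=(u_{\mathcal X},u_{\mathcal E},u')$ and put
$$K(t)=\{u:u'=\alpha c(t)\},\qquad F(u)=\big(u_{\mathcal X},\ M_Uu_{\mathcal E}-mJu',\ u'+mJ^*u_{\mathcal E}\big).$$
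The added coupling is skew-symmetric. Thus $F$ is strongly monotone with modulus $1$ and has norm at most $3m+1\le\kappa$. Assumption 3 follows from (6.1).

At the solution of the VI, the first two components of $F$ vanish. Hence $u_{\mathcal E}(t)=m\alpha M_U^{-1}Jc(t)$, and both quantities in (6.3) are multiplied by $m$. By Proposition 5.2, an algorithm of cost at most $n(m+1)/16$ has error greater than $10^{-3}mn^{-\rho}$. The choice $n=\lfloor(10^{-3}m/\varepsilon)^{1/\rho}\rfloor$ completes the proof. ∎

## 8. Conclusion

We have determined the number of evaluations of the algebraic law needed for the coupled system of [19], up to constants independent of the condition number and the accuracy. On the classes considered, a time-stepping method that halves the inner error a bounded number of times per step, on average, is optimal. Reusing evaluations or combining different times in one query cannot improve the worst-case order.

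We have not determined the smallest dimension in which the full factor $\kappa$ is needed, nor the optimal dependence on the horizon and on $\Lambda$. The lower bounds also do not cover oracles that return a whole Jacobian in one call.
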